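\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\fn}[1]{\Vert #1\Vert_{\gF}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\sd}{\mathrm{sd}}

\title{Implicit Gradient Descent from a Large, Slowly Trained Bias\\ Selects the Distance Function in Wide Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Eikonal loss used to learn shapes vanishes on infinitely many functions besides the distance function, and the usual remedy is to change the loss. We prove that the optimizer can make the selection instead.

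We study infinitely wide networks in dimension $d\ge2$ with a frozen hidden layer (for example, random ReLU features), a mean-centered output and an output bias. Training uses implicit gradient steps, each solved only to second-order stationarity. The step size grows geometrically for the weights and is small for the bias. If the initial bias exceeds the mean distance to the data, then from any initial weights the network converges to the distance function on the whole (bounded, convex) domain, medial axis included. If the initial bias is positive but below this threshold, the loss still tends to zero and the distance function is missed. The data may be a surface or, with the quartic Eikonal penalty and $d\le3$, a finite point cloud.

When the centering uses coarse inside/outside labels, an $h$-dense cloud on a closed surface of reach $R$ yields the signed distance up to a uniform error $3h^2/R$. The selection theorem also holds for the viscosity solutions of uniformly convex Hamilton--Jacobi equations for which zero is a strict subsolution. All results are asymptotic, and we make no claim of efficiency.
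\end{abstract}

\section{Introduction}
A standard way to learn a surface from raw points is to represent it as the zero level set of a network $f$ and to minimize
\begin{equation}\label{e:igr}
\int |f|\,d\nu+\lambda\,\E_{x\sim\gD}\big(\norm{\nabla f(x)}-1\big)^2,
\end{equation}
where $\nu$ is the data distribution and $\gD$ samples the surrounding space. This loss was introduced by \citet{gropp2020}. They pointed out that it has infinitely many minimizers, and observed that training nevertheless tends to return the distance function of a natural surface. They called this implicit geometric regularization, proved it for a linear model and nearly planar data, and left nonlinear models open.

The loss alone cannot explain the effect. Folding the graph of the distance function along a level set gives a different function with the same, zero, loss. What distinguishes the distance function is that it is the \emph{viscosity} solution of the Eikonal equation, and an integrated residual does not see this property. Later methods therefore add viscosity, add higher-order terms, or replace the equation (Section~\ref{s:previous}).

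We show that the viscosity solution can be selected by training, with nothing added to the loss. The distance function is the largest $1$-Lipschitz function that vanishes on the data. Hence a network whose mean is too large cannot have small loss, and as the mean is lowered the first solution to become available is the distance function. We make the mean a parameter, the output bias, start it high and train it slowly. Two things could go wrong. The loss is not convex, so the other weights might settle in a folded configuration and drag the bias down. And the bias might overshoot the critical value, below which nothing brings it back. We prove that neither happens.

Our setting is a wide network with a frozen hidden layer and a centered output, trained on exact expectations by implicit gradient steps with two step size schedules. In this setting we prove:
\begin{itemize}
\item \emph{Distance reproduction, with a sharp threshold} (Theorem~\ref{t:main}). If the initial bias is above an explicit threshold and its step size is small, training converges to the distance function from any initial weights, whichever local minima the individual steps return. For a positive bias below the threshold it does not. This covers the loss \eqref{e:igr} with surface data, its quartic version with finite clouds in $d\le3$, and a class of convex Hamilton--Jacobi equations.
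\item \emph{Surface reconstruction} (Theorem~\ref{t:shape}). With inside/outside labels in the centering, the limit is the signed distance function. For a finite cloud without normals on a $C^2$ surface and the quartic loss, labels far from the surface suffice for second-order accuracy in the whole domain.
\item \emph{Finite width} (Theorem~\ref{t:finite}). For the quartic loss in $d\le3$, sufficiently wide ReLU or softplus networks approach the same limits, and ordinary gradient descent can carry out each implicit step.
\end{itemize}
To our knowledge, no earlier theorem shows that training a network on the unmodified Eikonal residual converges to the distance function of a general shape across its medial axis.

\section{Method}\label{s:method}
Let $d\ge2$ and let $\Omega\subset\R^d$ be bounded, open and convex. The distribution $\gD$ has a density on $\Omega$ that lies between two positive constants, and $\E$ denotes expectation over $x\sim\gD$. An example is the mixture of a uniform distribution and Gaussians used by \citet{gropp2020}, restricted to $\Omega$. We write $a_\pm=\max\{\pm a,0\}$.

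\paragraph{Loss.} Fix $\lambda>0$ and $k\in\{1,2\}$, and let
\begin{equation}\label{e:loss}
\ell(f)=\int|f|^k\,d\nu+\lambda\,\E\,H(x,\nabla f(x))^2 .
\end{equation}
We treat two cases, each with its growth exponent $q$.
\begin{itemize}
\item[(A)] $H(x,p)=\norm{p}-1$, and $q=2$.
\item[(B)] $H\in C^2(\overline\Omega\times\R^d)$, $H(x,0)<0$, $\mu I\preceq H_{pp}\preceq\mu^{-1}I$ for some $\mu>0$, and $q=4$.
\end{itemize}
Case (A) with $k=1$ is \eqref{e:igr}. Case (B) with $H=\norm{p}^2-1$ and $k=2$ is the form that \citet{gropp2020} analyze for linear models. We call it the \emph{quartic loss}.

\paragraph{Data.} The probability measure $\nu$ has support $K\subset\overline\Omega$. We assume that the $r$-neighborhood of $K$ has volume $O(r)$ as $r\to0$, and that
\begin{equation}\label{e:trace}
\norm{f}_{L^k(\nu)}\le C\norm{f}_{W^{1,q}(\Omega)}\qquad\text{for all }f\in C^1(\overline\Omega).
\end{equation}
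Both assumptions hold for the normalized area measure of a compact Lipschitz hypersurface. In case (B) with $d\le3$ they also hold for every finite point cloud.

\paragraph{Network.} The hidden layer is frozen, and its output $g$ ranges over a Hilbert space $\gF$ whose norm is the Euclidean norm of the output weights. All we assume is that
\[
\gF=W^{s,2}(\Omega)\ \text{ with an equivalent norm, for some } s>1+d/2 .
\]
The main example is the following. Let $\Omega\subset B(0,\varrho)$, let $\pi$ be the uniform distribution of $z=(w,a)$ on $\mathbb S^{d-1}\times[-\varrho,\varrho]$, and put
\begin{equation}\label{e:relu}
\phi_z(x)=(w^Tx+a)_+,\qquad \Phi\alpha=\int\alpha(z)\phi_z\,d\pi(z),\qquad \fn{g}=\min_{\Phi\alpha=g}\norm{\alpha}_{L^2(\pi)}.
\end{equation}
On the ball, the range of $\Phi$ is $W^{s,2}$ with $s=(d+3)/2$ and an equivalent norm \citep{bach2023}. By restriction the same holds on $\Omega$.

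We center the output and add a bias. Fix a bounded function $\chi$ with $\E\chi=1$, and set
\begin{equation}\label{e:net}
\Lambda g=\E[\chi g],\qquad f_{g,b}=b+g-\Lambda g .
\end{equation}
Thus $\Lambda f_{g,b}=b$. The default choice $\chi\equiv1$ is ordinary mean subtraction and uses no information about the shape.

\paragraph{Training.} An implicit (backward Euler) gradient step minimizes the loss plus a squared distance to the previous parameters. For $j\ge1$ and a parameter $\kappa\in(0,1]$, let
\begin{equation}\label{e:step}
J_j(g,b)=\ell(f_{g,b})+\gamma_j\fn{g-g_{j-1}}^2+\frac{(b-b_{j-1})^2}{2\kappa_j},\qquad \gamma_j=2^{-j},\quad \kappa_j=\frac{\kappa}{j}.
\end{equation}
The step size is $2^{j-1}$ for the weights and $\kappa/j$ for the bias. Since $J_j$ need not be convex, we do not assume that it is minimized globally. Call a point $\theta$ \emph{stable} for $J$ if, in every direction $\xi$,
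\[
\liminf_{t\downarrow0}\frac{J(\theta+t\xi)-J(\theta)}{t}\ge0,\qquad
\liminf_{t\downarrow0}\frac{J(\theta+t\xi)+J(\theta-t\xi)-2J(\theta)}{t^2}\ge0 .
\]
Every local minimum is stable. For smooth $J$, stability means zero gradient and positive semidefinite Hessian.

A \emph{run} from $(g_0,b_0)$ is any sequence $(g_j,b_j)$, with networks $f_j=f_{g_j,b_j}$, such that for all $j\ge1$
\begin{equation}\label{e:run}
(g_j,b_j)\text{ is stable for }J_j\qquad\text{and}\qquad J_j(g_j,b_j)\le\ell(f_{j-1})+2^{-j}.
\end{equation}
The second condition says that the step does essentially no worse than staying put. Runs exist, because $\gF$ embeds compactly in $C^1(\overline\Omega)$ and so $J_j$ attains its minimum.

\paragraph{The selected solution.} Define
\[
\gL=\big\{v\text{ Lipschitz on }\overline\Omega:\ H(x,\nabla v)\le0\text{ a.e.},\ v|_K=0\big\},\qquad b^*=\max_{v\in\gL}\Lambda v,
\]
and let $\gL^*$ be the set of maximizers. The set $\gL$ is compact in $C(\overline\Omega)$ and closed under pointwise maxima, so it has a largest element $D$. By Perron's method, $D$ is the maximal viscosity solution of $H(x,\nabla v)=0$ in $\Omega\setminus K$ that vanishes on $K$, and in particular it solves the equation almost everywhere \citep{lions1982,ishii1987}. If $\chi>0$, then $\gL^*=\{D\}$.

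For the two Eikonal losses, $\gL$ consists of the $1$-Lipschitz functions vanishing on $K$, and $D=\dist(\cdot,K)$. With $\chi\equiv1$ the threshold $b^*$ is the mean distance to the data, which is at most the diameter of $\Omega$.

\section{Previous work and discussion}\label{s:previous}
\subsection{Learning distance functions}
\paragraph{Modified losses.} \citet{lipman2021} replaces the Eikonal term by a phase transition energy. \citet{pumarola2022} and \citet{krishnan2025} add viscosity, and \citet{benshabat2022} add a second-order penalty. So do \citet{yang2023}, who also observe that the Eikonal flow contains a backward diffusion. \citet{park2026} prove convergence to the viscosity solution for a variational problem with viscosity and penalty parameters. In these works the objective makes the selection. In our proof the instability of backward diffusion is useful, since it keeps training from stopping where the slope is too small.

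\paragraph{Guarantees for the plain loss.} The closest result is the plane reproduction theorem of \citet{gropp2020}, in which the model is linear in $x$ and the target has no medial axis. \citet{krishnan2025} bound the error of a smooth network by its training loss, assuming that its gradient stays away from zero throughout the domain. They do not prove that training produces such a network.

\paragraph{Maximal subsolutions.} Computing a distance by maximizing an integral under a gradient constraint is a known approach \citep{belyaev2020,edelstein2023}. Those methods solve a convex program with an explicit reward for large values. We use the same characterization of the distance, but our loss is nonconvex and contains no reward. The force that holds the function up comes from the slow bias.

\subsection{Solving PDEs by residual minimization}
\citet{sirignano2026} prove global convergence of gradient descent for a class of nonlinear PDEs, and \citet{xu2024} analyze implicit gradient descent for physics-informed networks. Our problem has a further difficulty, as a vanishing residual does not determine the solution. For Hamilton--Jacobi equations, \citet{esteve2024} and \citet{bokanowski2026} restore uniqueness by minimizing the residual of a monotone finite-difference scheme instead.

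Two tools below are adapted from the calculus of variations. Testing stability with localized waves is the classical proof of the Legendre--Hadamard condition, and the conclusion that stable states carry no compression is familiar from membrane theory \citep{pipkin1986}. Using the monotonicity of an energy to show that a vanishing higher-order term is negligible is in the spirit of \citet{struwe1988}.

\section{Analysis of wide networks and distance reproduction}\label{s:analysis}
Fix $b_0$ and a bound $B\ge\fn{g_0}$. Constants $C$ may depend on these and on the objects fixed in Section~\ref{s:method}. They never depend on $j$, on $\kappa$ or on the run.

\begin{theorem}\label{t:main}
Under the assumptions of Section~\ref{s:method}, there is $\kappa_0>0$ such that for $0<\kappa\le\kappa_0$ every run from $(g_0,b_0)$ with $\fn{g_0}\le B$ satisfies $\ell(f_j)\le C/(\kappa\log(j+1))$, and the following hold.
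\begin{enumerate}
\item[(i)] If $b_0>b^*$, then $b_j>b^*$ for all $j$, and the distance from $f_j$ to $\gL^*$ tends to zero in $L^2(\Omega)$, and in $C(\overline\Omega)$ if $q>d$. The convergence is uniform over runs.
\item[(ii)] If $b_0>b^*$ and $\gL^*=\{v\}$ with $H(x,\nabla v)=0$ a.e., then $f_j\to v$ in $W^{1,2}(\Omega)$. In particular, for $\chi\equiv1$ the network converges to the viscosity solution $D$.
\item[(iii)] If $0<b_0<b^*$, then $|b_j-b_0|\le C\kappa$ for all $j$, and the $L^2$ distance from $f_j$ to $\gL^*$ is bounded below by a positive constant.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) have the same loss, network and algorithm, and in both the loss tends to zero. Only the initialization differs, so the selection is an implicit bias. Nothing is assumed about the topology of the data or the regularity of the medial axis, and the initial function may have arbitrarily many folds.

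The proof bounds how fast the network can develop fine scales, and deduces that $H(x,\nabla f_j)$ is rarely negative. This gives a convexity inequality whose error is small enough to control the bias for all time.

We record two preliminary facts. First, $\norm{p}^q\le C(1+H^2)$, and $p$ and $H$ are bounded on $\{H\le0\}$. Second, $K$ is a null set, so we can fix $\psi\in C_c^\infty(\Omega\setminus K)$ with $\Lambda\psi=1$. Small multiples of $\psi$ belong to $\gL$, and therefore $b^*>0$.

\paragraph{Growth of the weights.} Write $\ell_j=\ell(f_j)$ and
\[
\delta_j=\gamma_j\big(1+\fn{g_j}^2+\fn{g_{j-1}}^2\big).
\]

\begin{lemma}\label{l:budget}
For $n\ge j\ge0$ we have $\ell_n\le\ell_j+2^{-j}$. Moreover $\norm{\nabla f_j}_{L^q}\le C$, $|b_j-b_{j-1}|\le C\sqrt\kappa$ and $\sum_{j\ge1}\delta_j\le C$.
\end{lemma}
\begin{proof}[Proof (Lemma \ref{l:budget}).]
Let $a_j=\gamma_j^{1/2}\fn{g_j-g_{j-1}}$. By \eqref{e:run},
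\[
\ell_j+a_j^2+\frac{(b_j-b_{j-1})^2}{2\kappa_j}\le\ell_{j-1}+2^{-j}.
\]
As $\ell\ge0$ and $\ell_0\le C$, this gives the first three claims and $\sum a_j^2\le C$. Next,
\[
\gamma_j^{1/2}\fn{g_j}\le2^{-j/2}B+\sum_{i=1}^j2^{-(j-i)/2}a_i .
\]
The right side is square summable by Young's convolution inequality.
\end{proof}

\paragraph{Instability of small slopes.} Let $W=H^2$. Where $H<0$, the function $W$ is concave in some direction. The next lemma chooses such directions in a Lipschitz way, which is possible because $d\ge2$.

\begin{lemma}\label{l:matrix}
There are symmetric matrices $A(x,p)$, $M(x,p)$ and a constant $c_0>0$ such that:
\begin{enumerate}
\item[(a)] $\norm{A}\le C(1+\norm{p}^{q-2})$, and
\[
\limsup_{t\downarrow0}\frac{W(x,p+t\xi)+W(x,p-t\xi)-2W(x,p)}{t^2}\le\xi^TA(x,p)\xi,
\]
where the quotient is bounded above uniformly for bounded $p,\xi,t$;
\item[(b)] $M$ is positive semidefinite, bounded and Lipschitz in $(x,p)$;
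\item[(c)] $\tr(AM)\le-c_0H_-^3$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof (Lemma \ref{l:matrix}).]
Write $c=H_-$. In case (B) take
\[
A=W_{pp}=2H_pH_p^T+2HH_{pp},\qquad M=c\big(\norm{H_p}^2I-H_pH_p^T\big)+\mu c^2I .
\]
Property (a) is clear, and (b) holds because $c$ has compact support. Where $c=0$ we have $M=0$. Where $c>0$,
\[
\tr(AM)\le2\mu c^2\norm{H_p}^2-2\mu c\tr M=2\mu(2-d)c^2\norm{H_p}^2-2d\mu^2c^3\le-2d\mu^2c^3 .
\]

In case (A) let $r=\norm p$, let $\hat p=p/r$ (any fixed unit vector if $p=0$), and let $m=\min\{3,1/r\}$. Take
\[
A=2I-2m(I-\hat p\hat p^T),\qquad M=c\,(r^2I-pp^T)+(\tfrac13-r)_+I .
\]
Since $W=r^2-2r+1$, the quotient in (a) is at most $2\norm\xi^2$. For $p\neq0$ it tends to $\xi^TW_{pp}\xi\le\xi^TA\xi$, and for $p=0\ne\xi$ it tends to $-\infty$. Property (b) is clear, and $M=0$ for $r\ge1$. For $r<1$ we have $m-1\ge c$, and for $r\le\frac13$ we have $\tr A=6-4d\le-2$. Hence
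\[
\tr(AM)\le-2c^2r^2-2(\tfrac13-r)_+\le-\tfrac29c^2\le-\tfrac29c^3. \qedhere
\]
\end{proof}

To exploit this instability, a perturbation must oscillate faster than the network does, and the step \eqref{e:step} charges for fast oscillation. When $\delta_j$ is small there is a range of frequencies that are both fast enough and cheap enough.

\begin{lemma}\label{l:stable}
For all $j\ge1$, \ $\E\,H_-(x,\nabla f_j)^3\le C\delta_j^{1/(3s-2)}$.
\end{lemma}
\begin{proof}[Proof (Lemma \ref{l:stable}).]
We drop the index $j$. Since $H_-$ is bounded, we may assume $\delta<1$. Set
\[
\eps=\delta^{1/(3s-2)},\qquad N=(\delta/\gamma)^{1/(2s-2)}\ge1,\qquad L=\eps/N,\qquad\omega=N\eps^{-3/2}.
\]
Then
\begin{equation}\label{e:scales}
LN=(\omega L)^{-2}=\gamma\omega^{2s-2}=\eps,\qquad L\le\eps,\qquad\omega^{-1}\le\eps .
\end{equation}
Let $p=\nabla f=\nabla g$, and write $A(x),M(x),c(x)$ for $A,M,H_-$ evaluated at $(x,p(x))$. Lemma~\ref{l:budget} gives $\norm{p}_{L^2}+\norm{A}_{L^2}\le C$. Also $\norm{p}_{W^{s-1,2}}\le CN^{s-1}$, so Sobolev interpolation gives
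\begin{equation}\label{e:hess}
\norm{\nabla p}_{L^2}\le CN .
\end{equation}

Let $\Omega_L$ be the set of points of $\Omega$ at distance more than $L$ from $K\cup\partial\Omega$. Fix a real $\zeta\in C_c^\infty(B(0,1))$ with $\int\zeta^2=1$. For $y\in\Omega_L$ and a unit vector $e$, put
\[
\zeta_y(x)=L^{-d/2}\zeta\Big(\frac{x-y}L\Big),\qquad w(x)=\omega^{-1}\zeta_y(x)\exp(i\omega e^Tx),\qquad u=w-(\Lambda w)\psi .
\]
Then $\Lambda u=0$ and $u|_K=0$. So moving $g$ along the real or the imaginary part of $u$, with $b$ fixed, leaves the data term unchanged. Since $\omega L\ge1$, we have $\norm{w}_{W^{n,2}}\le C_n\omega^{n-1}$ for integers $n\ge0$. By interpolation both parts of $u$ have $\gF$-norm at most $C\omega^{s-1}$. As $A$ is real and symmetric,
\[
\overline{\nabla w}^{\,T}A\,\nabla w=\zeta_y^2\,e^TAe+\omega^{-2}\nabla\zeta_y^TA\nabla\zeta_y .
\]
We also have $|\Lambda w|\le CL^{d/2}/\omega$ and $\norm{\nabla w}\le CL^{-d/2}$, so replacing $w$ by $u$ changes the left side by at most $C\norm{A}/\omega$. Add the second-order stability conditions for the two parts of $u$. Lemma~\ref{l:matrix}(a), Fatou's lemma and \eqref{e:scales} give
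\[
0\le\E\big[\zeta_y^2\,e^TAe\big]+\omega^{-2}\,\E\big[\norm{\nabla\zeta_y}^2\norm A\big]+C\eps .
\]
Apply this to an orthonormal eigenbasis of $M(y)$, weight by the eigenvalues, and integrate over $y$. Since $\int\norm{\nabla\zeta_y(x)}^2dy\le CL^{-2}$, we obtain
\begin{equation}\label{e:garding}
\int_{\Omega_L}\E\big[\zeta_y(x)^2\tr\big(A(x)M(y)\big)\big]\,dy\ge-C\eps .
\end{equation}

On the other hand, for $\norm{x-y}\le L$, parts (b) and (c) of Lemma~\ref{l:matrix} give
\[
\tr\big(A(x)M(y)\big)\le-c_0\,c(x)^3+C\norm{A(x)}\big(L+\norm{p(x)-p(y)}\big).
\]
For $\norm\xi\le L$ we have $\int_{\Omega_L}\norm{p(y+\xi)-p(y)}^2dy\le L^2\norm{\nabla p}_{L^2}^2$. By the Cauchy--Schwarz inequality and \eqref{e:hess}, the last term therefore contributes at most $CLN=C\eps$ to \eqref{e:garding}. Finally, $\int_{\Omega_L}\zeta_y(x)^2dy=1$ for $x\in\Omega_{2L}$, so $\E[c^3\mathbf 1_{\Omega_{2L}}]\le C\eps$. The rest of $\Omega$ has volume at most $CL\le C\eps$.
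\end{proof}

\paragraph{The force on the bias.} Put
\[
\beta_j=\frac{b_{j-1}-b_j}{\kappa_j},\qquad\sigma=\frac1{9s-6},\qquad\rho_j=\delta_j^{\sigma/2}>0 .
\]
The numbers $\rho_j$ are bounded. By Lemma~\ref{l:budget} and H\"older's inequality with exponent $2/\sigma$,
\begin{equation}\label{e:sum}
\sum_{j\ge1}j^{-1+\sigma/4}\rho_j\le C .
\end{equation}

\begin{lemma}\label{l:force}
For each $T\ge1$ there is a constant $C_T$ such that, for all $j\ge1$ and $t\in[0,T]$,
\begin{equation}\label{e:force}
0\le\ell_j\le\beta_j\,(b_j-tb^*)+C_T\big((t-1)_+^2+\rho_j^2\big).
\end{equation}
\end{lemma}
\begin{proof}[Proof (Lemma \ref{l:force}).]
Let $\ell^+$ be the convex loss obtained from \eqref{e:loss} by replacing $H^2$ with $H_+^2$. Let $W'=2HH_p$, with $W'=0$ at $p=0$ in case (A). The one-sided derivative of $W$ in a direction $\xi$ is at most $W'\cdot\xi$. For all $p,p'$,
\begin{equation}\label{e:tangent}
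W(x,p)+W'(x,p)\cdot(p'-p)\le H_+(x,p')^2+C\,H_-(x,p)\,(1+\norm{p'}).
\end{equation}
Indeed, if $H(x,p)\ge0$ this is the tangent inequality for the convex function $H_+^2$. If $H(x,p)<0$, then $p$, $H$ and $H_p$ are bounded, and the left side is at most the last term.

Let $u\in\gF$. Moving $(g_j,b_j)$ in the direction $(u-g_j,\Lambda u-b_j)$ moves $f_j$ in the direction $u-f_j$. We apply first-order stability in this direction. The data term is convex, and $2\langle g_j-g_{j-1},u-g_j\rangle_\gF\le\fn{u-g_{j-1}}^2$. Together with \eqref{e:tangent} this gives
\begin{equation}\label{e:compare}
\ell_j\le\ell^+(u)+\beta_j(b_j-\Lambda u)+\gamma_j\fn{u-g_{j-1}}^2+C(1+\norm{\nabla u}_\infty)\,\E\,H_-(x,\nabla f_j).
\end{equation}

We take for $u$ a multiple of a smoothed element $v\in\gL^*$. Fix a probability density $\eta\in C_c^\infty(\Omega)$. For $0<r\le\frac12$ let
\[
v_r(x)=\int v\big((1-r)x+ry\big)\,\eta(y)\,dy+a_r,
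\]
where the constant $a_r=O(r)$ is chosen so that $\Lambda v_r=b^*$. This is well defined because $\Omega$ is convex. We have $\norm{v_r-v}_\infty\le Cr$ and $\norm{\nabla v_r}_\infty\le C$. Derivatives of order $n\ge1$ are $O(r^{1-n})$, so $\fn{v_r}\le Cr^{-s}$. Jensen's inequality and the local Lipschitz continuity of $H$ give $H(x,\nabla v_r)\le Cr$. It follows that
\[
H(x,t\nabla v_r)\le C_T\big(r+(t-1)_+\big),\qquad 0\le t\le T,
\]
by convexity and $H(x,0)<0$ when $t\le1$, and by local Lipschitz continuity when $t>1$. Since $|v_r|\le Cr$ on $K$, we get $\ell^+(tv_r)\le C_T(r+(t-1)_+^2)$.

Insert $u=tv_r$ in \eqref{e:compare}, with $r=\frac12\gamma_j^{1/(2s+1)}$. The third term is at most $C_T(r+\delta_j)$. The fourth is at most $C_T\delta_j^\sigma$, by Lemma~\ref{l:stable} and H\"older's inequality. Finally $r+\delta_j\le C\delta_j^\sigma$, because $\gamma_j\le\delta_j\le C$ and $\sigma\le1/(2s+1)$.
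\end{proof}

\paragraph{Convergence to the viscosity solution.} Up to an error, \eqref{e:force} bounds the downward force on the bias by a multiple of its distance to $b^*$. With steps $\kappa/j$ this distance can shrink only like $j^{-C\kappa}$. The errors still to come decay like a fixed power of $j$, so for small $\kappa$ they never close the gap.

\begin{proof}[Proof (Theorem \ref{t:main}).]
Let $e_j=b_j-b^*$, so that $\kappa_j\beta_j=e_{j-1}-e_j$. Taking $t=1$ in \eqref{e:force},
\[
\kappa_j\ell_j\le(e_{j-1}-e_j)e_j+C\kappa_j\rho_j^2\le\tfrac12(e_{j-1}^2-e_j^2)+C\kappa_j\rho_j^2 .
\]
Summing and using \eqref{e:sum}, we find $\frac12e_n^2+\sum_{j\le n}\kappa_j\ell_j\le C$. Thus $|e_n|\le C$. Since $\ell_n\le\ell_j+2^{-j}$ for $j\le n$, we also get $\ell_n\le C/(\kappa\log(n+1))$.

\emph{Part (i).} Take $t=1+(2|e_j|+\rho_j)/b^*$ in \eqref{e:force}. This value is bounded by a constant, and $b_j-tb^*\le-(|e_j|+\rho_j)$. If $\beta_j>0$ we obtain $\beta_j(|e_j|+\rho_j)\le C_1(|e_j|+\rho_j)^2$ for a constant $C_1$. So in every case $\beta_j\le C_1(|e_j|+\rho_j)$, that is,
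\begin{equation}\label{e:rec}
e_j+C_1\kappa_j|e_j|\ge e_{j-1}-C_1\kappa_j\rho_j .
\end{equation}
Assume $C_1\kappa\le\sigma/4$. Then the left side has the sign of $e_j$. The products $P_j=\prod_{i\le j}(1+C_1\kappa_i)$, with $P_0=1$, satisfy $P_j\le3j^{\sigma/4}$ for $j\ge1$. By \eqref{e:sum}, for small $\kappa$ and all $j\ge0$,
\[
m_j:=e_0-C_1\sum_{i=1}^jP_{i-1}\kappa_i\rho_i\ \ge\ e_0-C\kappa\ >\ 0 .
\]
We claim that $P_je_j\ge m_j$, which is true for $j=0$. If it holds for $j-1$, multiply \eqref{e:rec} by $P_{j-1}$. The right side is then at least $m_j>0$. Hence $e_j>0$ and the left side equals $P_je_j$, as claimed. Therefore $b_j>b^*$ for all $j$.

The gradients $\nabla f_j$ are bounded in $L^q$, the numbers $\Lambda f_j=b_j$ are bounded, and $\Lambda1=1$. By Poincar\'e's inequality the $f_j$ are bounded in $W^{1,q}$. Take any sequence of iterates with indices tending to infinity, possibly from different runs. A subsequence converges to some $v$ weakly in $W^{1,q}$, strongly in $L^2$, and uniformly if $q>d$. By \eqref{e:trace}, $\ell^+$ extends to a continuous convex functional on $W^{1,q}$, so $\ell^+(v)\le\liminf\ell_j=0$. Thus $H(x,\nabla v)\le0$ a.e., which makes $v$ Lipschitz, and the trace of $v$ in $L^k(\nu)$ is zero. By smoothing, the trace of a Lipschitz function is its restriction, so $v|_K=0$. Hence $v\in\gL$. Also $\Lambda v=\lim b_j\ge b^*$, so $v\in\gL^*$.

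\emph{Part (ii).} We know that $\nabla f_j\rightharpoonup\nabla v$ and $H(x,\nabla f_j)\to0$ in $L^2$. In case (A) the $L^2$ norms of the gradients converge to that of $\nabla v$, so the convergence is strong. In case (B), uniform convexity and $H(x,\nabla v)=0$ give
\[
\tfrac\mu2\,\E\norm{\nabla f_j-\nabla v}^2\le\E\,H(x,\nabla f_j)-\E\big[H_p(x,\nabla v)\cdot(\nabla f_j-\nabla v)\big]\to0 .
\]

\emph{Part (iii).} Let $m=\min\{b_0,b^*-b_0\}$, and suppose that $|b_i-b_0|\le m/4$ for all $i<j$. For small $\kappa$, Lemma~\ref{l:budget} gives $|b_i-b_0|\le m/2$ for all $i\le j$. Taking $t=0$ and $t=1$ in \eqref{e:force} then yields $|\beta_i|\le C\rho_i^2$ for $1\le i\le j$. By \eqref{e:sum}, $|b_j-b_0|\le C\kappa$, which is at most $m/4$ for small $\kappa$. This closes the induction. For every $v\in\gL^*$ we conclude that $C\norm{v-f_j}_{L^2}\ge\Lambda(v-f_j)\ge m/2$.
\end{proof}

\section{Surface reconstruction}\label{s:shape}
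With $\chi\equiv1$ the Eikonal losses produce the unsigned distance. To obtain a sign we let $\chi$ be negative inside the shape. Let $S$ be a closed Lipschitz hypersurface that bounds a region compactly contained in $\Omega$, and let $\sd$ be its signed distance function, negative inside. Recall that $S$ has \emph{reach} at least $R$ if every point closer than $R$ to $S$ has a unique nearest point on $S$.

\begin{theorem}\label{t:shape}
Let $b_0>b^*$ and $\kappa\le\kappa_0$, and consider any run as in Theorem~\ref{t:main}.
\begin{enumerate}
\item[(i)] Use the loss \eqref{e:igr} or the quartic loss, with $\nu$ the normalized area measure of $S$. If $\chi\cdot\sd>0$ a.e., then $f_j\to\sd$ in $W^{1,2}(\Omega)$.
\item[(ii)] Use the quartic loss with $d\in\{2,3\}$. Let $S$ be $C^2$ with reach at least $R$, and let $\{|\sd|\le R\}\subset\Omega$. Let $K=\gX\subset S$ be finite, with every point of $S$ within distance $h\le R/4$ of $\gX$. Suppose that
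\begin{equation}\label{e:labels}
\chi\cdot\sd\ge0,\qquad\chi=0\text{ where }|\sd|\le R/4,\qquad\chi\ne0\text{ where }|\sd|>R/2 .
\end{equation}
Then
\[
\limsup_{j\to\infty}\ \sup_\Omega|f_j-\sd|\le\frac{3h^2}{R}.
\]
For large $j$, the entire zero level set of $f_j$ is within Hausdorff distance $4h^2/R$ of $S$.
\end{enumerate}
\end{theorem}

In (ii) the labels locate the surface only up to a distance of order $R$, and the distance to the cloud approximates $|\sd|$ only to order $h$. Training fills the gaps between the samples to order $h^2$ and leaves no zeros farther from $S$ than that. In general this order cannot be improved, since a gap of width $h$ can hide a bump of height comparable to $h^2/R$ and curvature comparable to $1/R$.

\paragraph{Labels from raw data.} If $S$ is connected, a flood fill computes a suitable $\chi$ from $\gX$ and $R$. Let $V=\{x\in\Omega:\dist(x,\gX)>R/2\}$. Since $|\sd|\le\dist(\cdot,\gX)\le|\sd|+h$, the set $V$ lies in $\{|\sd|>R/4\}$ and contains the two connected sets $\{x\in\Omega:\pm\sd(x)>R/2\}$. These lie in different components $V_\pm$ of $V$, which are exactly the components containing a point farther than $3R/4$ from $\gX$. The one that reaches $\partial\Omega$ is $V_+$. Then
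\[
\chi=2\,\mathbf 1_{V_+}/\gD(V_+)-\mathbf 1_{V_-}/\gD(V_-)
\]
has mean one and satisfies \eqref{e:labels}. Any $b_0>3\operatorname{diam}\Omega$ is above the threshold.

\begin{proof}[Proof (Theorem \ref{t:shape}).]
In (i), every $v\in\gL$ satisfies $|v|\le|\sd|$, and hence $\chi v\le\chi\,\sd$ a.e. So $\gL^*=\{\sd\}$ and Theorem~\ref{t:main}(ii) applies.

In (ii) let $\eps=3h^2/R$. By Theorem~\ref{t:main}(i) it suffices to show that $|v-\sd|\le\eps$ for every $v\in\gL^*$. Write $x=y+tn$, where $y$ is a nearest point of $S$, $n$ is the outer normal at $y$, and $t=\sd(x)$. Choose $x_i\in\gX$ within $h$ of $y$. The reach bound implies $|n^T(x_i-y)|\le h^2/(2R)$ \citep[Theorem 4.18]{federer1959}. Thus for $|t|\ge R/4$,
\[
\norm{x-x_i}^2\le t^2+h^2+|t|h^2/R\le(|t|+\eps)^2 .
\]
Since $v$ is $1$-Lipschitz and $v(x_i)=0$, we get
\begin{equation}\label{e:far}
|v|\le|\sd|+\eps\qquad\text{where }|\sd|\ge R/4 .
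\end{equation}
The function $\max\{v,\sd-\eps\}$ belongs to $\gL$. By \eqref{e:labels} and \eqref{e:far} it equals $v$ where $\chi<0$. As $v$ maximizes $\Lambda$, it must also equal $v$ a.e.\ where $\chi>0$. By continuity, $v\ge\sd-\eps$ where $\sd\ge R/2$. In the same way, $\min\{v,\sd+\eps\}$ shows that $v\le\sd+\eps$ where $\sd\le-R/2$. With \eqref{e:far}, this proves the claim where $|\sd|\ge R/2$.

If $|t|<R/2$, let $x^\pm=y\pm\frac R2n$, so that $\sd(x^\pm)=\pm R/2$. Then
\[
t-\eps\le v(x^+)-(\tfrac R2-t)\le v(x)\le v(x^-)+(\tfrac R2+t)\le t+\eps .
\]
Finally, once $\sup|f_j-\sd|<4h^2/R$, all zeros of $f_j$ lie within $4h^2/R$ of $S$. Moreover $f_j$ changes sign on the normal segment of that half-length through each point of $S$.
\end{proof}

\section{Networks of finite width}\label{s:finite}
Draw $z_1,z_2,\ldots$ independently from the distribution $\pi$ of \eqref{e:relu}. For $\theta\in\R^m$ let
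\[
g=\Phi_m\theta=m^{-1/2}\sum_{i=1}^m\theta_i\phi_{z_i}.
\]
Define $J_j(\theta,b)$ by \eqref{e:step}, with $\norm{\theta-\theta_{j-1}}$ in place of $\fn{g-g_{j-1}}$. For the quartic loss this is a coercive polynomial in $m+1$ variables. A \emph{run of width $m$} is a sequence $(\theta_j,b_j)$ at which
\[
\norm{\nabla J_j}\le1/m,\qquad\nabla^2J_j\succeq-I/m,\qquad J_j\le\ell(f_{j-1})+2^{-j}.
\]

\begin{theorem}\label{t:finite}
Use the quartic loss with $d\in\{2,3\}$. Let $b_0>b^*$ and $\kappa\le\kappa_0$, with $\kappa_0$ from Theorem~\ref{t:main} for the space \eqref{e:relu}. For almost every choice of the features,
\[
\lim_{j\to\infty}\ \limsup_{m\to\infty}\ \sup\ \min_{v\in\gL^*}\norm{f_j-v}_\infty=0,
\]
where the supremum is over all runs of width $m$ with $\norm{\theta_0}\le B$. The same holds for a softplus activation whose sharpness tends to infinity with $m$.

Each step of a run is found, with probability one, by finitely many iterations of gradient descent on $J_j$ with a small enough step size, started uniformly at random in a small enough ball around $(\theta_{j-1},b_{j-1})$.
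\end{theorem}

\begin{proof}[Proof (Theorem \ref{t:finite}).]
Let $X=W^{1,4}(\Omega)$, which embeds in $C(\overline\Omega)$. The loss is a continuous polynomial on $X$, and $z\mapsto\phi_z$ is a continuous map from a compact set into $X$. Almost surely the empirical measures $\pi_m$ of the features converge weakly to $\pi$. We fix such a realization.

To a bounded sequence $\theta^m\in\R^m$ associate the signed measures $\tau_m=m^{-1/2}\sum_i\theta^m_i\delta_{z_i}$. They satisfy $|\int\xi\,d\tau_m|\le\norm{\theta^m}\,\norm{\xi}_{L^2(\pi_m)}$ for continuous $\xi$. Along a subsequence they therefore converge weakly to $\alpha\pi$, where $\norm{\alpha}_{L^2(\pi)}\le\liminf\norm{\theta^m}$. Moreover $\Phi_m\theta^m\to\Phi\alpha$ strongly in $X$, since a partition of unity approximates $z\mapsto\phi_z$ uniformly by finite sums $\sum_l\xi_l(z)\phi_{z'_l}$. Softplus features converge to $\phi_z$ in $X$ uniformly in $z$, so the same limit holds for them.

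Now take runs whose widths tend to infinity. For each $j$, the descent condition bounds $(\theta_j^m,b_j^m)$ independently of $m$. A diagonal subsequence gives limits $(\alpha_j,b_j)$ in the above sense for all $j$. Let $g_j=\Phi\alpha_j$. Then $\fn{g_0}\le B$ and
\[
\fn{g_j-g_{j-1}}\le\liminf\norm{\theta^m_j-\theta^m_{j-1}},
\]
so the inequality in \eqref{e:run} passes to the limit.

For continuous $\xi$, the vectors $\xi^m=m^{-1/2}(\xi(z_i))_{i\le m}$ satisfy
\[
\Phi_m\xi^m\to\Phi\xi\ \text{ in }X,\qquad\norm{\xi^m}\to\norm\xi_{L^2(\pi)},\qquad\langle\theta_j^m,\xi^m\rangle\to\langle\alpha_j,\xi\rangle_{L^2(\pi)} .
\]
Test the gradient and Hessian conditions in the directions $(\xi^m,a)$, $a\in\R$, and let $m\to\infty$. Continuous functions are dense in $L^2(\pi)$. Hence $(\alpha_j,b_j)$ is stable for the objective \eqref{e:step} written in the variables $(\alpha,b)$, with the penalty $\gamma_j\norm{\alpha-\alpha_{j-1}}_{L^2(\pi)}^2$. The first-order condition forces $\alpha_j-\alpha_{j-1}\perp\ker\Phi$, and $\Phi$ maps $(\ker\Phi)^\perp$ isometrically onto $\gF$. So $(g_j,b_j)$ is stable for $J_j$, and the limit is a run in the sense of \eqref{e:run}. The first claim now follows from the uniformity over runs in Theorem~\ref{t:main}(i).

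For the last claim, choose the ball so that $J_j\le\ell(f_{j-1})+2^{-j}$ on it. With a small step size, gradient descent decreases $J_j$ and stays in a compact set. Bounded gradient descent trajectories of an analytic function then converge to a critical point \citep{absil2005}. For a $C^2$ function with Lipschitz gradient and a small step size, the initial points that converge to a critical point with a negative Hessian eigenvalue form a null set \citep{lee2019}. This applies after modifying $J_j$ outside a large ball. So almost surely the limit is stable, and the tolerances are met after finitely many iterations.
\end{proof}

\section{Conclusions}
The Eikonal loss does not distinguish the distance function from its other minimizers, but training can. For wide networks with a centered output, implicit gradient descent with a large and slowly trained bias reaches the set of solutions at its largest element, which is the viscosity solution. The threshold on the initial bias is sharp, and with coarse labels the same mechanism reconstructs surfaces to second order.

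The analysis has clear limits. The hidden layer is frozen and expectations are exact. The guaranteed decay of the loss is only logarithmic in the number of steps, and we give no bound on the required width. The theorems therefore do not describe the deep network, the geometric initialization and the Adam optimizer in the experiments of \citet{gropp2020}. It would be interesting to know whether descent from above still selects the distance function when all layers are trained with constant step sizes.

\begin{thebibliography}{99}
\bibitem[Absil et~al.(2005)]{absil2005} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16, 2005.
\bibitem[Bach(2023)]{bach2023} F. Bach. On the relationship between multivariate splines and infinitely-wide neural networks. arXiv:2302.03459, 2023.
\bibitem[Belyaev and Fayolle(2020)]{belyaev2020} A. Belyaev and P.-A. Fayolle. An ADMM-based scheme for distance function approximation. \emph{Numer. Algorithms}, 84, 2020.
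\bibitem[Ben-Shabat et~al.(2022)]{benshabat2022} Y. Ben-Shabat, C. Hewa Koneputugodage and S. Gould. DiGS: Divergence guided shape implicit neural representation for unoriented point clouds. \emph{CVPR}, 2022.
\bibitem[Bokanowski et~al.(2026)]{bokanowski2026} O. Bokanowski, C. Esteve-Yag\"ue and R. Tsai. Solving Hamilton--Jacobi equations by residual minimization of monotone finite-difference discretizations. arXiv:2601.21764, 2026.
\bibitem[Edelstein et~al.(2023)]{edelstein2023} M. Edelstein, N. Guillen, J. Solomon and M. Ben-Chen. A convex optimization framework for regularized geodesic distances. \emph{SIGGRAPH}, 2023.
\bibitem[Esteve-Yag\"ue et~al.(2024)]{esteve2024} C. Esteve-Yag\"ue, R. Tsai and A. Massucco. Finite-difference least square methods for solving Hamilton--Jacobi equations using neural networks. arXiv:2406.10758, 2024.
\bibitem[Federer(1959)]{federer1959} H. Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.}, 93, 1959.
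\bibitem[Gropp et~al.(2020)]{gropp2020} A. Gropp, L. Yariv, N. Haim, M. Atzmon and Y. Lipman. Implicit geometric regularization for learning shapes. \emph{ICML}, 2020.
\bibitem[Ishii(1987)]{ishii1987} H. Ishii. Perron's method for Hamilton--Jacobi equations. \emph{Duke Math. J.}, 55, 1987.
\bibitem[Krishnan and Duraiswami(2025)]{krishnan2025} M. Krishnan and R. Duraiswami. ViscoReg: Neural signed distance functions via viscosity solutions. arXiv:2507.00412, 2025.
\bibitem[Lee et~al.(2019)]{lee2019} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176, 2019.
\bibitem[Lions(1982)]{lions1982} P.-L. Lions. \emph{Generalized Solutions of Hamilton--Jacobi Equations}. Pitman, 1982.
\bibitem[Lipman(2021)]{lipman2021} Y. Lipman. Phase transitions, distance functions, and implicit neural representations. \emph{ICML}, 2021.
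\bibitem[Park and Hahn(2026)]{park2026} Y. Park and J. Hahn. A unit-gradient neural variational method for anisotropic Eikonal equations. arXiv:2611.32043, 2026.
\bibitem[Pipkin(1986)]{pipkin1986} A. C. Pipkin. The relaxed energy density for isotropic elastic membranes. \emph{IMA J. Appl. Math.}, 36, 1986.
\bibitem[Pumarola et~al.(2022)]{pumarola2022} A. Pumarola, A. Sanakoyeu, L. Yariv, A. Thabet and Y. Lipman. VisCo grids: Surface reconstruction with viscosity and coarea grids. \emph{NeurIPS}, 2022.
\bibitem[Sirignano et~al.(2026)]{sirignano2026} J. Sirignano, K. Spiliopoulos and S. Cohen. Global convergence of DGM and PINN algorithms for solving nonlinear PDEs. arXiv:2607.24726, 2026.
\bibitem[Struwe(1988)]{struwe1988} M. Struwe. The existence of surfaces of constant mean curvature with free boundaries. \emph{Acta Math.}, 160, 1988.
\bibitem[Xu et~al.(2024)]{xu2024} X. Xu et al. Convergence of implicit gradient descent for training two-layer physics-informed neural networks. Preprint, 2024.
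\bibitem[Yang et~al.(2023)]{yang2023} H. Yang, Y. Sun, G. Sundaramoorthi and A. Yezzi. StEik: Stabilizing the optimization of neural signed distance functions and finer shape representation. \emph{NeurIPS}, 2023.
\end{thebibliography}

\end{document}
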